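\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GDP}{\mathrm{GDP}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Self-organized criticality of large random economies\\ with efficient linear activities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Martino, Marsili and P\'erez Castillo conjectured that innovation drives a random economy with $N$ linear technologies and $C$ commodities to its critical point $N/C=2$. We prove a sharp form of this conjecture for efficient Gaussian technologies and one consumer with a smooth separable utility. Technologies and commodities are added one at a time, at rates that increase with the ensemble average of the GDP gain and vanish when there is no gain. The outcome is governed by an explicit elasticity $\kappa$. If $\kappa\ge1$, as in the example of those authors, then under every such rule a large economy that starts above some ratio $n_-<2$ settles, with high probability, on a curve $N=2C+z_*\sqrt N+o(\sqrt N)$. It then changes phase infinitely often, and its mean scale of production is asymptotically $N^{1/4}$ times a random variable with a power law tail. If $\kappa<1$, the conjecture fails for some rules. The proofs rest on an exact formula for the law of the equilibrium at finite size.
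\end{abstract}

\section{Introduction}

An economy made of many small units should have small aggregate fluctuations, unless it is close to a critical point. Since nobody tunes an economy, it has been proposed that economic forces do the tuning themselves \cite{BCSW,MB}. There are rigorous examples of such self-organized criticality in probability theory \cite{RT,CG}. We know of none in which the state is a competitive equilibrium and the driving force is the return to innovation.

A natural candidate was put forward by De Martino, Marsili and P\'erez Castillo \cite{DMP}. They applied the replica method to an economy with $N$ random linear technologies and $C$ commodities. For efficient technologies they found a phase transition at $n=N/C=2$, between an immature phase with dispersed prices and a mature phase in which production removes all dispersion. They then observed, in an example, that new technologies raise GDP mainly for $n<2$, and new commodities mainly for $n>2$. They conjectured that research guided by expected GDP gains takes the economy to the critical point. The static theory has since been developed with the methods of physics \cite{BLM,LE}, but to our knowledge the conjecture has remained unproved.

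There are two obstacles. First, GDP is of order $C$, and one innovation changes it by an amount of order one. The replica method, and the Gaussian comparison inequalities that justify it in convex problems \cite{Gordon,TOH}, give GDP only to leading order. Second, the limiting GDP generally has a corner at $n=2$, so its derivatives do not describe the incentives at the point of interest.

We overcome both for the model of \cite{DMP} with efficient technologies, under regularity conditions on utility and endowments. We obtain: i) the exact law of the equilibrium for all $N$ and $C$, in terms of a single representative firm; ii) the expected GDP gain from one innovation up to $o(1)$, uniformly through the transition; iii) a criterion, sharp except in the case of equality, for the critical point to attract the economy; iv) the position within the critical window at which the economy settles, and its fluctuations there. The conjecture holds in the example that suggested it, for large economies that start above a threshold $n_-<2$. It is false in other, equally simple, examples.

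Several ingredients have precedents. The sign argument in Theorem \ref{exact}(a) is in the tradition of Wendel \cite{Wendel}. It is a version, for optimizers, of the counting of orthants that meet a convex set \cite{Lawrence}, which also yields identities between orientations and subgraphs \cite{KM}. Replacing a random subspace by a circular cone is, to leading order, the idea behind Gordon's inequality \cite{Gordon}. Here we make the replacement exact. For this we use the Kac--Rice method, which was applied to convex problems in \cite{AMS}. Comparing sizes $C$ and $C+1$ is the idea of the cavity method \cite{MPV}.

Section 2 defines the model and Section 3 states the results. Examples follow in Section 4 and an interpretation in Section 5. All proofs are in the appendices.

\section{The model}

Let $r_i^c$ ($i,c\ge1$) be independent standard Gaussian variables. In the economy of size $(N,C)$, firm $i\le N$ owns the technology $q_i\in\R^C$ with
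\begin{equation}
q_i^c=\frac1{\sqrt C}\Big(r_i^c-\frac1C\sum_{c'\le C}r_i^{c'}\Big).
\end{equation}
Positive entries are outputs and negative entries are inputs. This is the model of \cite{DMP} with inefficiency $\epsilon=0$ and scale parameter $\Delta=1$. Each $q_i$ is an isotropic Gaussian vector in the space $E=\one^\perp$, where $\one=(1,\dots,1)$. The dimension of $E$ is
\[
m=C-1 .
\]
We write $\Pi$ for the orthogonal projection on $E$, $\Pi_L$ for the projection on a subspace $L$, and $|\cdot|$ for the Euclidean norm.

The consumer has utility $U(x)=\sum_cu(x^c)$. The endowments $x_0^c$ are independent of each other and of the technologies, with density $\rho$, mean $\bar x$ and variance $\sigma^2$. Throughout the paper we assume that, for some constant $A$:
\begin{itemize}
\item[(U)] $u\in C^4(0,\infty)$, $u'>0>u''$, $1/x\le A(1+u'(x))^A$, and
$|u^{(j)}(x)|+1/|u''(x)|\le A(x+1/x)^A$ for $1\le j\le4$;
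\item[(E)] $\rho$ is a density on $(0,\infty)$, it is continuous at $\bar x$, and $\rho(x)\le Ae^{-x/A}$.
\end{itemize}
Every utility with constant positive relative risk aversion satisfies (U), including $\log x$.

As shown in \cite{DMP}, the competitive equilibrium solves
\begin{equation}\label{planner}
\max_{s_i\ge0}\ U(x_0+y),\qquad y=\sum_is_iq_i,
\end{equation}
with consumption $x=x_0+y$ and prices $p^c=u'(x^c)$. The vector $x$ is unique, and it is positive because $u'(0^+)=\infty$. If several vectors of scales $s$ produce it, we take one with the least total. We put $\bar s=N^{-1}\sum_is_i$. The economy is called \emph{mature} if all prices are equal, and \emph{immature} otherwise. Following \cite{DMP}, we set
\begin{equation}
\GDP=C\,\frac{\sum_c|y^c|p^c}{2\sum_cp^c},\qquad G(N,C)=\E\,\GDP .
\end{equation}

We now make precise the dynamics sketched in Section 5 of \cite{DMP}. The expected gains from the two kinds of innovation are
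\[
\Delta_NG=G(N+1,C)-G(N,C),\qquad \Delta_CG=G(N,C+1)-G(N,C).
\]
A \emph{research rule} is a pair of continuous functions $\lambda_1,\lambda_2$ that vanish on $(-\infty,0]$ and are strictly increasing on $[0,\infty)$. In each period a technology is added with probability
\begin{equation}\label{rule}
P=\frac{\lambda_1(\Delta_NG)}{\lambda_1(\Delta_NG)+\lambda_2(\Delta_CG)},
\end{equation}
and otherwise a commodity is added. If both rates vanish, $P=1/2$. This defines a Markov chain for $(N,C)$, independent of the realized technologies and endowments. It starts at $(N_0,C_0)$, where $C_0$ exceeds a constant that depends on $u$, $\rho$ and the rule. The rule makes no reference to the critical point.

\section{The solution and its general properties}

We begin with economies of finite size. Fix a nonconstant endowment vector $x_0$. Let $\Prob_K$ be the law of the maximizer of $U(x_0+y)$ over a uniformly random subspace $L\subset E$ of dimension $\min(K,m)$, and put
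\[
d=m-K .
\]

We compare this problem with that of a single representative firm. For $0<\alpha<1$ and a uniformly random unit vector $a\in E$, let $y_a$ maximize $U(x_0+y)$ over the circular cone
\begin{equation}\label{cone}
\{y\in E:\ a\cdot y\ge\alpha|y|\}.
\end{equation}
Put $\bar\alpha=\sqrt{1-\alpha^2}$. For a plan $y\in E$ with $x=x_0+y>0$, let $F=\Pi p$ be the fluctuating part of the prices $p^c=u'(x^c)$, and let $H$ be the diagonal matrix with entries $-u''(x^c)$. Let $W$ be the set of such plans that obey Walras' law $y\cdot F=0$, with $y\neq0$ and $F\ne0$. For $y\in W$ let $V=\{\one,y,F\}^\perp$, and define
\begin{gather}
Q(\zeta)=\frac{\det(I+\zeta H)|_{V\oplus\R y}-\det(I+\zeta H)|_V}{\zeta}=\sum_{K=1}^{m-1}Q_K\zeta^{K-1},
\qquad \chi=\frac{\bar\alpha|y|}{\alpha|F|},\label{Q}\\
\cV_K=\frac{\Gamma(m/2)\,\alpha^{d-1}\bar\alpha^{K-1}}{2\,\Gamma(\frac{K+1}2)\Gamma(\frac{d+1}2)},
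\qquad w_K(y)=\frac{Q_K\chi^{K-1}}{\cV_K\,Q(\chi)}.\label{w}
\end{gather}
Here $B|_V$ denotes the compression of a matrix $B$ to $V$. Outside $W$ we put $w_K=0$.

\begin{theorem}\label{exact}
(a) The equilibrium $y$ of \eqref{planner} has law $2^{-N}\sum_K\binom NK\Prob_K$. In particular, the economy is immature with probability
\[
\psi(N,C)=2^{-N}\sum_{K<C-1}\binom NK .
\]
(b) For $1\le K\le m-1$ and every $\alpha\in(0,1)$, the law $\Prob_K$ has density $w_K$ with respect to the law of $y_a$, and $0\le w_K\le1/\cV_K$.
\end{theorem}

The numbers $\cV_K$ are the intrinsic volumes of the circular cone \cite{ALMT}. With $Z$ a standard Gaussian variable, the central limit theorem gives
\begin{equation}\label{window}
\psi(N,C)=\Prob\Big(Z>\frac{N-2C}{\sqrt N}\Big)+o(1).
\end{equation}
The critical window is therefore $N-2C=O(\sqrt N)$.

For large $C$, the problem of the representative firm concerns one typical commodity. Let $x_0$ now be a scalar with density $\rho$, let $t$ be an independent standard Gaussian variable, and let $\avg{\cdot}$ denote the average over both. For $0<n<2$, consider the following problem for square integrable functions $y(x_0,t)\ge-x_0$:
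\begin{equation}\label{limit}
\max\ \avg{u(x_0+y)}\quad\text{subject to}\quad\avg y=0,\quad\avg{ty}\ge\alpha\avg{y^2}^{1/2},\qquad\alpha^2=1-\frac n2 .
\end{equation}
At its solution put $p=u'(x_0+y)$ and $g(n)=\avg{|y|p}/(2\avg p)$. For $n\ge2$ put $g(n)=\avg{|\xi|}/2$, where $\xi=x_0-\bar x$.

\begin{proposition}\label{shape}
Problem \eqref{limit} has a unique solution. The function $g$ is positive and continuously differentiable on $(0,2]$. If $g'(2)$ denotes the left derivative and $\gamma=-u''(\bar x)/u'(\bar x)$, then
\begin{equation}\label{kappa}
\kappa:=\frac{2g'(2)}{g(2)}=1+\frac{\gamma\avg{(\xi^2-\sigma^2)\sgn\xi}-\sigma^2\rho(\bar x)}{\avg{|\xi|}} .
\end{equation}
\end{proposition}

The optimality conditions of \eqref{limit} are the saddle point equations of \cite{DMP} at $\epsilon=0$, and $g$ is the limiting GDP per commodity. The next theorem goes beyond this limit and gives the effect of a single innovation.

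\begin{theorem}\label{gains}
Fix $n_0>0$, and write $\tilde n=\min(N/C,2)$. As $C\to\infty$, uniformly in $N\ge n_0C$,
\begin{align*}
\Delta_NG&=\psi(N,C)\,g'(\tilde n)+o(1),\\
\Delta_CG&=g(\tilde n)-\psi(N,C)\,\tilde n\,g'(\tilde n)+o(1).
\end{align*}
\end{theorem}

In the immature phase, the drift of $N/C$ thus has the sign of
\begin{equation}
D(n)=\lambda_1\big(g'(n)\big)-n\,\lambda_2\big(g(n)-ng'(n)\big),\qquad0<n\le2 .
\end{equation}
If $D(2)>0$, let $n_-=\inf\{n>0:\ D>0\text{ on }[n,2]\}$. By continuity $n_-<2$. In this case $g'(2)>0$, so the equation
\begin{equation}\label{balance}
\lambda_1\big(\psi_*g'(2)\big)=2\,\lambda_2\big(g(2)-2\psi_*g'(2)\big)
\end{equation}
has exactly one root $\psi_*\in(0,1)$. Define $z_*$ by $\Prob(Z>z_*)=\psi_*$. Our main result is the following.

\begin{theorem}\label{soc}
Assume (U) and (E), and let the economy evolve according to \eqref{rule}. Then $C\to\infty$ almost surely.

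(a) Suppose $D(2)>0$. Almost surely on the event $\{\limsup N/C>n_-\}$,
\begin{equation}\label{lock}
\frac{N-2C}{\sqrt N}\longrightarrow z_* .
\end{equation}
For every $n_0>n_-$, the probability of this event tends to one as $C_0\to\infty$, uniformly in $N_0\ge n_0C_0$.

(b) Suppose $D(2)<0$. Then $\limsup N/C<2$ almost surely.

(c) The inequality $D(2)>0$ holds for every research rule if and only if $\kappa\ge1$.
\end{theorem}

In case (a) the economy ends up inside the critical window, and it displays critical fluctuations.

\begin{theorem}\label{fluct}
Condition on a path of $(N,C)$ along which \eqref{lock} holds. Then the probability that the economy is immature tends to $\psi_*$. Almost surely, the economy is mature infinitely often and immature infinitely often. Moreover
\begin{equation}\label{scale}
\frac{\bar s}{N^{1/4}}\longrightarrow\frac{\sigma}{\sqrt{2\pi\,|Z+z_*|}}\qquad\text{in distribution.}
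\end{equation}
\end{theorem}

The limit in \eqref{scale} exceeds a large value $x$ with probability of order $x^{-2}$. So $\bar s$ is not self-averaging, although it is an average over $N$ firms.

\section{The solution: particular cases}

The simplest rules are linear: $\lambda_1(x)=\nu\max(x,0)$ and $\lambda_2(x)=\max(x,0)$, where $\nu>0$ is the relative productivity of research on technologies. For these rules $D(2)$ has the sign of $(\nu+4)\kappa-4$. When it is positive,
\begin{equation}
\psi_*=\frac4{(\nu+4)\kappa}.
\end{equation}

Take first $\rho(x)=e^{-x}$. Then $\bar x=\sigma=1$, $\rho(\bar x)=1/e$, and $\avg{|\xi|}=\avg{(\xi^2-1)\sgn\xi}=2/e$. Hence
\[
\kappa=\gamma+\tfrac12 .
\]
The critical point is attracting for every rule exactly when $\gamma\ge1/2$. The example of \cite{DMP} is $u(x)=\log x$, for which $\kappa=3/2$. Just below the critical window, a new technology adds $3/(4e)$ to expected GDP and a new commodity subtracts $1/(2e)$. Just above the window the two gains are $0$ and $1/e$. For $\nu=1$, the economy settles where it is immature with probability $8/15$.

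Now let the endowments be uniform on an interval. The term containing $\gamma$ in \eqref{kappa} vanishes by symmetry, and $\kappa=2/3$ for every utility. The critical point attracts if $\nu>2$. If $\nu<2$, and in particular for equal rates, the ratio $N/C$ eventually stays bounded away from $2$. The static transition is at $n=2$ in both examples, but only the first reaches it under every rule.

\section{Discussion}

A new technology is worthless in a mature economy. The return to research on technologies is therefore proportional to $\psi$, which falls from one to zero across the critical window. Growth at the ratio $N/C=2$ requires two technologies for each commodity. If the immature side supplies more than two, some intermediate value of $\psi$ supplies exactly two, and this is Eq.~\eqref{balance}. As long as $D(2)>0$, a change of rule only moves the attracting curve within the window.

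Formula \eqref{kappa} shows what makes the mechanism robust. A new commodity enlarges the economy, but it also lowers the number of technologies per commodity. When $\kappa\ge1$, the second effect cancels or outweighs the first just below the transition. New commodities then have to wait for new technologies, however cheap they are to invent.

The results have definite limits. We treat $\epsilon=0$, the case in which \cite{DMP} finds a sharp transition. Expectations are ensemble averages, as in \cite{DMP}, and investors who condition on the realized technologies would define a different process. We leave open the borderline case $D(2)=0$. We also do not claim that $n_-=0$, even in the example of \cite{DMP}: an economy that starts far below the transition may be trapped at a zero of $D$.

\section{Conclusions}

In random economies with efficient linear activities, innovation guided by expected GDP can produce self-organized criticality. Whether it does so for all research rules is decided by one number, computed from the distribution of endowments and the risk aversion at their mean. An economy attracted to the critical point keeps passing from one phase to the other, and its scale of production has fluctuations as large as its typical value. These effects are invisible in the limit $C\to\infty$ at fixed $n\ne2$. They become accessible because the representative firm, suitably reweighted, describes the economy exactly at finite size.

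\appendix
\section*{Appendices}

\section{The method: proof of Theorem \ref{exact}}\label{appexact}

\paragraph{Part (a).}
Choose for each firm a set $I_i\in\{\R_+,\R_-,\R,\{0\}\}$, where the half-lines are closed. Maximize the pair
\[
\Big(U\big(x_0+\textstyle\sum_is_iq_i\big),\ -\sum_i|s_i|\Big)
\]
in lexicographic order over $s\in\prod_iI_i$. The feasible consumptions form a compact polyhedron, so the maximum is attained. By strict concavity, all maximizers give the same \emph{outcome} $(y,\sum_i|s_i|)$.

Fix all the sets but $I_i$. Let $s^\pm$ be maximizers for $I_i=\R_\pm$, and suppose for definiteness that $s^+$ is at least as good as $s^-$. Then $s^+$ is a maximizer for $I_i=\R$. The segment from $s^+$ to $s^-$ contains a point with $s_i=0$. Both entries of the objective are concave, so this point is at least as good as $s^-$. It is therefore a maximizer both for $I_i=\R_-$ and for $I_i=\{0\}$. Hence a fair choice between $\R_+$ and $\R_-$ gives the outcome the same law as a fair choice between $\R$ and $\{0\}$.

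Since the $q_i$ are independent and symmetric, \eqref{planner} is equivalent in law to independent fair choices of the first kind. Replacing them one at a time, we obtain:
\begin{quote}
$(*)$ The pair $(y,N\bar s)$ is distributed as the outcome for $K$ technologies with scales of arbitrary sign, where $K$ is an independent binomial$(N,\frac12)$ variable.
\end{quote}
These $K$ technologies span a uniformly random subspace $L$. Prices are equal if and only if $L$ contains $y^\circ=-\Pi x_0$. Almost surely, this happens exactly when $K\ge m$.

\paragraph{Part (b).}
Write $\hat y=y/|y|$ and $\hat F=F/|F|$, and let $S_j=2\pi^{j/2}/\Gamma(j/2)$ be the area of the unit sphere in $\R^j$. The gradient of $y\cdot F$ on $E$ is $F-\Pi Hy$. On $W$ its scalar product with $y$ is negative. So $W$ is a smooth hypersurface, and it carries the measure $\delta(y\cdot F)\,dy$. We compute both laws with respect to this measure.

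Let $H_1$ be the Schur complement of the entry $\hat y\cdot H\hat y$ in $H|_{V\oplus\R y}$. It is a positive definite operator on $V$, and $\dim V=m-2$. Linearity of the determinant in the row of $\hat y$ gives
\begin{equation}\label{schur}
Q(\zeta)=(\hat y\cdot H\hat y)\det(I+\zeta H_1).
\end{equation}
In particular $Q_K>0$, which gives the bounds on $w_K$.

\emph{The subspace.} The maximizer $y_L$ is the zero of the map $y\mapsto\Pi_LF(y)$ on $L$, and it lies in $W$ almost surely. This map is injective, and its Jacobian has modulus $\det H|_L$. Let $f$ be continuous, with compact support in $\{x>0,\ y\ne0,\ F\ne0\}$. Let $B_\varepsilon$ be the $K$-dimensional ball of radius $\varepsilon$. Then
\[
f(y_L)=\lim_{\varepsilon\to0}\frac1{\mathrm{vol}\,B_\varepsilon}\int_Lf(y)\,1_{\{|\Pi_LF|\le\varepsilon\}}\det H|_L\;dy .
\]
The expression under the limit is bounded by $\sup|f|$, so we may average over $L$ before taking the limit.

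In polar coordinates, averaging over $L$ and integrating over $y\in L$ amounts to integrating over $y\in E$ with weight $(S_K/S_m)|y|^{-d}$, and then taking $L=\R y\oplus L_1$ with $L_1$ uniform in $E\cap y^\perp$. The component of $\Pi_LF$ along $y$ contributes $\delta(\hat y\cdot F)=|y|\,\delta(y\cdot F)$. For $F\perp y$, the $K-1$ coordinates of $\Pi_{L_1}F$ in a random orthonormal basis of $L_1$ have density $(S_d/S_{m-1})|F|^{1-K}$ at the origin. Given that they vanish, $L_1$ is uniform in $V$.

Finally, $\det H|_L=(\hat y\cdot H\hat y)\det H_1|_{L_1}$. The sum of the principal minors of $H_1$ of order $K-1$ is the same in every orthonormal basis. By \eqref{schur}, the mean of $\det H|_L$ is therefore $Q_K/\binom{m-2}{K-1}$. Thus
\begin{equation}\label{dens1}
\Prob_K(dy)=\frac{S_KS_d}{S_mS_{m-1}}\binom{m-2}{K-1}^{-1}|y|^{1-d}|F|^{1-K}Q_K\;\delta(y\cdot F)\,dy .
\end{equation}

\emph{The cone.} A point $y\in W$ is optimal in \eqref{cone} if and only if it lies on the boundary and $F$ is an outer normal there. This means that
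\[
a=\Psi(y):=\alpha\hat y-\bar\alpha\hat F .
\]
Since the optimum is unique, $\Psi$ is injective on $W$. The tangent space of the sphere at $\Psi(y)$ is the orthogonal sum of $V$ and the line through $\bar\alpha\hat y+\alpha\hat F$. A tangent vector $\dot y$ to $W$ satisfies $F\cdot\dot y=y\cdot H\dot y$. The two components of its image under $d\Psi$ are
\[
\frac\alpha{|y|}\Pi_V(I+\chi H)\dot y
\qquad\text{and}\qquad
\alpha^2\frac{\hat F\cdot\dot y}{|y|}+\bar\alpha^2\frac{\hat y\cdot H\dot y}{|F|}=\frac{\hat F\cdot\dot y}{|y|}.
\]
The Jacobian of $\Psi$ relative to $\delta(y\cdot F)\,dy$ is the modulus of the determinant on $E$ formed by these $m-1$ rows and the row $F-\Pi Hy$. Expanding along the row $\hat F/|y|$ and using \eqref{schur}, we find $(\alpha/|y|)^{m-2}Q(\chi)$. So on $W$ the law of $y_a$ is
\begin{equation}\label{dens2}
S_m^{-1}(\alpha/|y|)^{m-2}Q(\chi)\;\delta(y\cdot F)\,dy .
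\end{equation}
Now $(\alpha/|y|)^{m-2}\chi^{K-1}=\alpha^{d-1}\bar\alpha^{K-1}|y|^{1-d}|F|^{1-K}$. Also, by the duplication formula for $\Gamma$,
\[
\cV_K=\binom{m-2}{K-1}\frac{S_{m-1}}{S_KS_d}\,\alpha^{d-1}\bar\alpha^{K-1}.
\]
The ratio of \eqref{dens1} to \eqref{dens2} is therefore $w_K$.\qed

\section{The representative firm problem: proof of Proposition \ref{shape}}\label{applimit}

\paragraph{The scalar equation.}
For $\theta=(\mu,v,\beta)$ with $v,\beta>0$, put $\eta=\alpha\beta$. Let $x=x_0+y>0$ be the unique root of
\begin{equation}\label{scalar}
u'(x)-\mu=\eta y-vt .
\end{equation}
With $H=-u''(x)$ and $R=1/(\eta+H)$, we have
\begin{equation}\label{der}
\partial_\mu x=-R,\quad\partial_vx=tR,\quad\partial_\eta x=-yR,\quad\partial_tx=vR,\quad\partial_{x_0}y=-HR .
\end{equation}

Call a set of parameters \emph{admissible} if on it $\mu$ is bounded, $v/\alpha$ and $\beta/\alpha$ are bounded above and away from zero, and $\mu\ge u'(2\bar x)+c_1$ for some $c_1>0$ whenever $\alpha$ is small. On such a set, $x+1/x$ is bounded by a fixed polynomial in $x_0+|t|$. To see this, note that for $\alpha$ bounded below, \eqref{scalar} bounds $x$ linearly. For small $\alpha$, the inequality $x>\max(2\bar x,x_0)$ implies $0<\eta y\le v|t|-c_1$. Hence $1/\alpha=O(|t|)$ and $y\le v|t|/\eta=O(t^2)$. In both cases \eqref{scalar} then bounds $u'(x)$, and (U) bounds $1/x$.

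By (U) and \eqref{der}, the functions $y,p,H,1/H,R$ and their first two derivatives in $(\theta,\alpha)$ are polynomially bounded as well. This justifies the passages to the limit under $\avg\cdot$ below.

\paragraph{Existence.}
A feasible $y$ in \eqref{limit} has $\avg{|y|}\le2\bar x$. Writing $\|\cdot\|$ for the $L^2$ norm, we get $\alpha\|y\|\le2\bar xb+\|t1_{|t|>b}\|\,\|y\|$ for every $b>0$. So the feasible set is bounded, closed and convex. The objective is strictly concave, and it is upper semicontinuous by Fatou's lemma.

Consider the plan
\[
y_1=\varepsilon_2\big(t\,1_{\{|t|\le1/\varepsilon,\ x_0>\varepsilon\}}-\varepsilon_1\xi\big),
\]
with $\varepsilon,\varepsilon_1,\varepsilon_2>0$ chosen small in this order. It has mean zero, it satisfies the cone constraint strictly, and $x_0+y_1$ is bounded away from zero. It is also better than $y=0$, because $\avg{-\xi u'(x_0)}\in(0,\infty]$. So there is a unique maximizer $y$, and $y\ne0$.

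By the properties of $y_1$ and Jensen's inequality, the value stays finite under small changes of both constraints. Hence there are multipliers $\mu\in\R$ and $v\ge0$ such that $y$ maximizes $\avg{u(x_0+y)-\mu y+vty}-v\alpha\|y\|$. If $v=0$, then $x$ is constant, which is not feasible. So $v>0$ and the cone constraint binds.

Put $\beta=v/\|y\|$. For every $\tilde y$ we have $v\alpha\|\tilde y\|\le\frac\eta2(\|\tilde y\|^2+\|y\|^2)$, with equality at $\tilde y=y$. So $y$ also maximizes $\avg{u(x_0+y)-\mu y+vty-\eta y^2/2}$. Therefore \eqref{scalar} holds, together with
\begin{equation}\label{saddle}
\avg y=0,\qquad\avg{ty}=\alpha\|y\|,\qquad\beta\|y\|=v .
\end{equation}
Conversely, \eqref{scalar} and \eqref{saddle} imply optimality, by concavity. They determine $\theta=\theta(\alpha)$ uniquely, because $1,t,y$ are linearly independent. Gaussian integration by parts gives $\avg{ty}=v\avg R$, and hence
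\begin{equation}\label{stein}
\beta\avg R=\alpha .
\end{equation}

\paragraph{Nondegeneracy.}
Let $\dot\theta$ be in the kernel of the Jacobian of \eqref{saddle}. Put $\dot y=R(-\dot\mu+\dot vt-\alpha\dot\beta y)$ and $j=\avg{y\dot y}/\|y\|$. The linearized equations are $\avg{\dot y}=0$, $\avg{t\dot y}=\alpha j$ and $\dot\beta\|y\|+\beta j=\dot v$. They give
\[
\avg{(\eta+H)\dot y^2}=\alpha j(\dot v-\dot\beta\|y\|)=\eta j^2\le\eta\avg{\dot y^2}.
\]
Thus $\dot y=0$. It follows that $\dot\mu=\dot v=0$, and then $\dot\beta=0$. By the implicit function theorem, $\theta(\alpha)$ is $C^1$ on $(0,1)$. Since $y\ne0$ almost surely, $g$ is positive and $C^1$ on $(0,2)$.

\paragraph{The limit $n\to2$.}
Put $\delta=\alpha^2$, $v=\alpha\tilde v$, $\beta=\alpha\tilde\beta$ and $h=-u''(\bar x)$. The system \eqref{saddle} becomes
\begin{equation}\label{scaled}
\avg y=0,\qquad\tilde v\avg R=\|y\|,\qquad\tilde\beta\|y\|=\tilde v .
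\end{equation}
For $f(x,x_0,\eta)$ equal to $y$, $y^2$, $p$ or $R$, Eq.~\eqref{der} and integration by parts give
\begin{equation}\label{heat}
\partial_\delta\avg f=\avg{\tilde\beta(f_\eta-yRf_x)+\tfrac12\tilde v^2R\,\partial_x(Rf_x)} .
\end{equation}
So \eqref{scaled} is $C^1$ in $(\mu,\tilde v,\tilde\beta,\delta)$ up to $\delta=0$, for $\mu$ near $u'(\bar x)$. At $\delta=0$, the consumption $x$ is the constant with $u'(x)=\mu$. There the system has the root $(u'(\bar x),h\sigma,h)$, and its Jacobian is triangular with diagonal $(-1/h,1/h,\sigma)$. Hence $(\mu,\tilde v,\tilde\beta)$ is a $C^1$ function of $\delta\in[0,1)$.

It follows that, for each $\alpha_0<1$, the curve $\theta(\alpha)$ with $0<\alpha\le\alpha_0$ is admissible. As $\alpha\to0$, the Jacobian of \eqref{saddle} converges to the matrix obtained with $\alpha=\beta=0$, $R=1/h$ and $y=-\xi$, which is invertible. So its inverse is bounded on $(0,\alpha_0]$. We shall use these facts in Appendix \ref{appgains}.

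By \eqref{heat}, for $f=f(x,x_0)$ the derivative along the curve of solutions satisfies
\begin{equation}\label{gen}
\lim_{\delta\to0}\frac{d\avg f}{d\delta}=\avg{\xi f_x+\tfrac12\sigma^2f_{xx}+c_2f_x}\Big|_{x=\bar x},
\end{equation}
where $c_2$ does not depend on $f$. The choice $f=y$ shows that $c_2=0$.

For $f=|y|p$, the function $Rf_x$ jumps by $2Rp$ at $y=0$. The integration by parts then adds to \eqref{heat} the term
\[
\tilde v^2\int\rho(x_0)\,\frac{u'(x_0)}{\eta-u''(x_0)}\;\frac{e^{-(\mu-u'(x_0))^2/2v^2}}{\sqrt{2\pi}\,v}\,dx_0 ,
\]
which tends to $\sigma^2\rho(\bar x)u'(\bar x)$. Apply \eqref{gen}, with this correction, to $2g=\avg{|y|p}/\avg p$. The terms containing $u'''$ cancel, and we obtain
\[
\lim_{\delta\to0}\frac{d(2g)}{d\delta}=-\avg{|\xi|}+\sigma^2\rho(\bar x)-\gamma\avg{(\xi^2-\sigma^2)\sgn\xi}.
\]
Since $2g\to\avg{|\xi|}$ and $n=2-2\delta$, this proves \eqref{kappa}.\qed

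\section{The calculation of the gains: proof of Theorem \ref{gains}}\label{appgains}

Write the mean of GDP over the endowments and over $\Prob_K$ as
\[
C\,g(2K/m)+\cR(K,C).
\]

\begin{lemma}\label{rem}
Fix $c_0>0$. Uniformly in $K\ge c_0C$, we have $\cR(K,C)=o(\sqrt C)$ and
\[
\cR(K+1,C+1)-\cR(K,C)=\begin{cases}O(C^{1/4})&\text{if }1\le d\le C^{1/10},\\ o(1)&\text{otherwise.}\end{cases}
\]
\end{lemma}

We first deduce the theorem. Let $K$ be binomial$(N,\frac12)$ and take $c_0=n_0/4$. Note that
\begin{equation}\label{crude}
0\le\GDP\le C\sum_cx_0^c ,
\end{equation}
so the exponentially unlikely values $K\le c_0C+1$ can be ignored. The atoms of $K$ are $O(C^{-1/2})$, and so is the total variation distance between $K$ and $K+1$. The lemma therefore gives
\[
\E[\cR(K\pm1,C)-\cR(K,C)]=o(1),\qquad\E[\cR(K,C+1)-\cR(K-1,C)]=o(1).
\]
By Theorem \ref{exact}(a), it follows that
\begin{align*}
\Delta_NG&=\tfrac C2\,\E\big[g(\tfrac{2K+2}m)-g(\tfrac{2K}m)\big]+o(1),\\
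\Delta_CG&=\E\big[(C+1)g(\tfrac{2K}{m+1})-Cg(\tfrac{2K}m)\big]+o(1).
\end{align*}
The function $g$ is $C^1$ on $(0,2]$ and constant beyond, and $2K/N\to1$ in probability. This gives Theorem \ref{gains}.

We prove the lemma in three ranges of $d$. The step $(K,C)\to(K+1,C+1)$ leaves $d$ unchanged. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le Y(\log C)^b$ for some constant $b$, outside an event whose probability is smaller than any power of $C$, uniformly in $K$. By \eqref{crude}, such events are negligible in the expectations below.

\subsection{Mature economies: $d\le0$}

Here $\GDP=\frac12\sum_c|y^{\circ c}|$. Its mean is $\frac12(C-1)\,\E\phi(M)$, where $\phi(x)=\avg{|x_0-x|}$ and $M$ is the average of $C-1$ endowments. The function $\phi''=2\rho$ is bounded and continuous at $\bar x$. Taylor's formula gives $\cR\to\frac12\sigma^2\rho(\bar x)-g(2)$, which proves both claims.

\subsection{Almost mature economies: $1\le d\le C^{1/10}$}

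Let $L_2=E\cap L^\perp$, a uniform subspace of dimension $d$. Any vector $f$ that depends only on $x_0$ satisfies $|\Pi_{L_2}f|\prec\sqrt{d/C}\,|f|$. Applied to the coordinate vectors, this gives
\begin{equation}\label{flat}
|\varpi|_\infty\prec\sqrt{d/C}\,|\varpi|\qquad\text{simultaneously for all }\varpi\in\R\one+L_2 .
\end{equation}

Let $\hat x$ be the average endowment, so that $\hat x-\bar x\prec C^{-1/2}$. The plan $\Pi_Ly^\circ$ yields the consumption $\hat x\one-\Pi_{L_2}y^\circ$. By \eqref{flat} and Taylor's formula, its utility is $Cu(\hat x)-O_\prec(d)$. Write the optimal consumption as $\hat x\one+\zeta$. Since $\sum_c\zeta^c=0$, strict concavity gives $\sum_c\min((\zeta^c)^2,1)\prec d$.

The vector $\varpi=p-u'(\hat x)\one$ belongs to $\R\one+L_2$. The coordinates with $|\zeta^c|\le\bar x/2$ contribute $O_\prec(d)$ to $|\varpi|^2$. There are $O_\prec(d)$ other coordinates, and by \eqref{flat} they contribute $O_\prec(d^2/C)|\varpi|^2$. Hence $|\varpi|^2\prec d$ and $|\varpi|_\infty\prec d/\sqrt C$. Inverting $u'$ and projecting on $E$, we see that $\zeta$ obeys the same bounds, and that $\zeta-F/u''(\hat x)$ has $\ell^1$ norm $O_\prec(d)$.

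With $\bar p$ the average price,
\[
2\,\GDP=\sum_c|y^{\circ c}+\zeta^c|\,(1+F^c/\bar p).
\]
Because $F\in L_2$, both $\sum_cF^c\sgn y^{\circ c}$ and $\sum_cF^c|y^{\circ c}|$ are $O_\prec(d)$. So is $\sum_c|\zeta^cF^c|$. Since $\rho$ is bounded, only $O_\prec(d\sqrt C)$ coordinates have $|y^{\circ c}|\le|\zeta|_\infty$. Each of them causes an error $O_\prec(d/\sqrt C)$ when the absolute value is linearized. Thus $\GDP-\frac12\sum_c|y^{\circ c}|\prec d^2$. Together with the previous case, this gives $\cR=O(C^{1/4})$ at both sizes.

\subsection{Immature economies: $d>C^{1/10}$}\label{bulk}

Let $\omega_c=(x_0^c,t^c)$ be independent copies of $(x_0,t)$. Write $[f]=C^{-1}\sum_{c\le C}f(\omega_c)$ and $T^2=[t^2]-[t]^2$. We use Theorem \ref{exact}(b) with
\[
\alpha^2=d/m,\qquad a=\Pi t/|\Pi t| .
\]
Then $\alpha$ is bounded away from $1$, and $\alpha\sqrt C\ge C^{1/20}$. Let $w=w_K(y_a)$ and $X=\GDP(y_a)-Cg(2K/m)$. Since $\E w=1$,
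\begin{equation}\label{RXw}
\cR(K,C)=\E[Xw].
\end{equation}
A superscript $+$ denotes the same quantities for $(K+1,C+1)$, built with one more sample $\omega_{C+1}$. We have $\alpha^+-\alpha=O(\alpha/C)$. By Stirling's formula,
\begin{equation}\label{stirling}
\cV_K\asymp d^{-1/2},\qquad\cV^+_{K+1}/\cV_K=1+O(1/C).
\end{equation}

\paragraph{The order parameters.}
Define each $y^c$ by \eqref{scalar}, and suppose that $\theta$ solves
\begin{equation}\label{emp}
[y]=0,\qquad[ty]=\alpha T[y^2]^{1/2},\qquad\beta[y^2]^{1/2}=Tv .
\end{equation}
Then $a\cdot y=\alpha|y|$ and $F=v|\Pi t|(\alpha\hat y-a)$. So $y=y_a\in W$ and $\chi=1/\eta$.

Consider a ball of radius $C^{-1/2}(\log C)^b$ around $(\theta(\alpha),\alpha)$. Its radius is $o(\alpha)$, so it is admissible. Let $f$ be a fixed polynomial in $t,y,p,H,R$. We have $\max_c(x_0^c+|t^c|)\prec1$. By truncation and Hoeffding's inequality, at the centre of the ball $[f]$ and its gradient differ from $\avg f$ and its gradient by $O_\prec(C^{-1/2})$. By the bounds on second derivatives, these gradients vary by $O_\prec(C^{-1/2})$ over the ball.

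The same holds for $f=|y|p$. Indeed, $y^c$ can change sign in the ball only if $|y^c|\prec C^{-1/2}$ at the centre. Since $\partial_{x_0}y=-HR$ and $\rho$ is bounded, this concerns a fraction $O_\prec(C^{-1/2})$ of the commodities.

The Jacobian of \eqref{saddle} has a uniformly bounded inverse. By the contraction principle, \eqref{emp} therefore has a root $\hat\theta=\theta(\alpha)+O_\prec(C^{-1/2})$, and likewise there is a root $\hat\theta^+$ at size $C+1$. Within the ball, adding a sample changes $[f]$ by
\[
C^{-1}\big(f(\omega_{C+1})-\avg f\big)+O_\prec(C^{-3/2}),
\]
where $f$ is evaluated at the centre. Hence $\hat\theta^+-\hat\theta\prec1/C$.

Let $\Phi$ be a smooth function of $\theta$, $\alpha$ and finitely many such averages. Let $\hat\Phi$ be its value at $\hat\theta$. Let $\Phi_*(\alpha)$ be its value at $\theta(\alpha)$ with $\avg\cdot$ in place of $[\cdot]$. Linearize \eqref{emp} and $\Phi$, and eliminate the variation of $\theta$. By the estimates above, the error is $O_\prec(C^{-1/2})$ times the size of the perturbation. This yields a function $\ell_\Phi(\omega)$, which depends on $\alpha$, is uniformly polynomially bounded and has mean zero, such that
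\begin{align}
\hat\Phi-\Phi_*(\alpha)&=[\ell_\Phi]+O_\prec(C^{-1}),\label{lin1}\\
\big(\hat\Phi^+-\Phi_*(\alpha^+)\big)-\big(\hat\Phi-\Phi_*(\alpha)\big)&=C^{-1}\ell_\Phi(\omega_{C+1})+O_\prec(C^{-3/2}).
\end{align}
We apply this to $\Phi=[\,|y|p\,]/(2[p])$, and to $\Phi=\beta[R]$, for which $\Phi_*=\alpha$ by \eqref{stein}. With $Y=Cm^{-1/2}(\hat\beta[R]-\alpha)$, we obtain centred functions $\ell_1,\ell_2$ with
\begin{align}
X&=C[\ell_1]+O_\prec(1),& X^+-X&=\ell_1(\omega_{C+1})+O_\prec(C^{-1/2}),\label{X}\\
Y&=\sqrt C\,[\ell_2]+O_\prec(C^{-1/2}),& Y^+-Y&=C^{-1/2}\ell_2(\omega_{C+1})+O_\prec(C^{-1}).\label{Y}
\end{align}

\paragraph{The weight.}
From now on all parameters are evaluated at $\hat\theta$. Fourier inversion gives
\begin{equation}\label{four}
\cV_Kw=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii k(K-1)}\frac{Q(\chi e^{-\ii k})}{Q(\chi)}\,dk .
\end{equation}
By \eqref{schur}, the ratio is the characteristic function, at $-k$, of a sum of independent Bernoulli variables, one for each eigenvalue of $H_1$. By interlacing, the eigenvalue counting functions of $H_1$ and $H$ differ by at most $4$. With $b_c=\eta R(\omega_c)$, the variance of this sum is therefore
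\[
\sum_cb_c(1-b_c)+O(1)=C\alpha\beta\,[HR^2]+O(1)\asymp d .
\]
So the integrand has modulus at most $e^{-c_3dk^2}$ for some $c_3>0$, and we may restrict \eqref{four} to $|k|\le d^{-1/2}\log C$.

Put $\varphi_1=1$, $\varphi_3=y/[y^2]^{1/2}$ and $\varphi_2=(\alpha\varphi_3-(t-[t])/T)/\bar\alpha$. As vectors, $\varphi_1,\varphi_2,\varphi_3$ are proportional to $\one,F,y$, and $[\varphi_i\varphi_j]=\delta_{ij}$. Define
\[
M(k)=\Big(\Big[\frac{\varphi_i\varphi_j}{\eta+e^{-\ii k}H}\Big]\Big)_{i,j\le3},\qquad J(k)=\det M_2(k)-\eta\det M(k),
\]
where $M_2$ is the upper left $2\times2$ block. For a real matrix $O$ with orthonormal columns, Jacobi's identity reads $\det B|_{O^\perp}=\det B\,\det(O^{\mathsf T}B^{-1}O)$. Applied to \eqref{Q}, it turns the integrand of \eqref{four} into
\[
e^{-\ii k(d+1)}\prod_c\big(1-b_c+b_ce^{\ii k}\big)\,\frac{J(k)}{J(0)} .
\]
Fischer's inequality gives $J(0)\ge\det M_2(0)\,[\varphi_3^2HR]$. The limiting values of both factors are positive and continuous in $\alpha$, up to $\alpha=0$. So $J(0)$ is bounded away from zero. Also $J(k)-J(0)\prec|k|$.

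Write $\log(1-b+be^{\ii k})=\ii kb+k^2b\,\Lambda(k,b)$. The function $\Lambda$ is smooth for small $k$ and $b\in[0,1]$, and $\Lambda(0,b)=-(1-b)/2$. Note that $\sum_cb_c-d=\sqrt d\,Y+\alpha^2$. The substitution $k=l/\sqrt d$ gives, up to an error smaller than any power of $C$,
\begin{gather}
w=\frac1{2\pi\cV_K\sqrt d}\int_{|l|\le\log C}e^{\ii lY}\mathcal A(l)\,dl,\label{wint}\\
\mathcal A(l)=e^{\ii k(\alpha^2-1)}\,\frac{J(k)}{J(0)}\,\exp\Big(l^2\,\frac Cm\,\frac\beta\alpha\,\big[R\,\Lambda(k,\eta R)\big]\Big).\nonumber
\end{gather}
The same formula, with the same range of $l$, holds for $w^+$.

Let $\Sigma=(\beta/\alpha)\avg{HR^2}$, evaluated at $\theta(\alpha)$. It is bounded above and away from zero. Uniformly in $l$,
\begin{equation}\label{Aest}
\mathcal A(l)=e^{-\Sigma l^2/2}+O_\prec(d^{-1/2}),\qquad\mathcal A^+(l)-\mathcal A(l)\prec(Cd)^{-1/2}.
\end{equation}
The first estimate holds because $k\prec d^{-1/2}$ and $(\hat\beta-\beta(\alpha))/\alpha\prec d^{-1/2}$. For the second, every average in $\mathcal A$ changes by $O_\prec(1/C)$, and $\beta/\alpha$ changes by $O_\prec(1/(\alpha C))$.

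\paragraph{Conclusion.}
Equations \eqref{RXw}, \eqref{X}, \eqref{Y}, \eqref{wint} and \eqref{Aest} give
\[
\frac{\cR(K,C)}{\sqrt C}=\frac1{\cV_K\sqrt{2\pi d\,\Sigma}}\;\E\Big[\sqrt C\,[\ell_1]\,e^{-C[\ell_2]^2/2\Sigma}\Big]+o(1).
\]
The prefactor is bounded. Along any sequence of $(K,C)$, pass to a subsequence on which $\Sigma$ and the covariance of $(\ell_1,\ell_2)$ converge. Then $\sqrt C([\ell_1],[\ell_2])$ has bounded second moments and converges to a centred Gaussian vector. The function under the expectation is odd, so the expectation tends to zero. This is the first claim of the lemma.

Next, \eqref{stirling}, \eqref{Y}, \eqref{wint} and \eqref{Aest} give
\[
w^+-w=C^{-1/2}\,\dot w\,\ell_2(\omega_{C+1})+O_\prec\big((Cd)^{-1/2}\big).
\]
Here $\dot w\prec1$ is the derivative of \eqref{wint} with respect to $Y$. It depends only on $\omega_1,\dots,\omega_C$, and we set it to zero on their exceptional event. Since $X\prec\sqrt C$ and $w\prec1$,
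\[
X^+w^+-Xw=w\,\ell_1(\omega_{C+1})+C^{-1/2}X\dot w\,\ell_2(\omega_{C+1})+O_\prec(d^{-1/2}).
\]
The first two terms have mean zero, because $\omega_{C+1}$ is independent of $w$, $X$ and $\dot w$. Taking expectations proves the second claim.\qed

\section{The dynamics: proof of Theorem \ref{soc}}

By Theorem \ref{gains}, $\Delta_CG+\tilde n\Delta_NG=g(\tilde n)+o(1)$. So for $N\ge n_0C$ and large $C$, the denominator of \eqref{rule} is bounded away from zero, and the gains may be replaced by their asymptotic values with an error $o(1)$ in $P$. In particular $P\le1/2$ when $N\ge3C$ and $C$ exceeds a constant. Hence $C\to\infty$ almost surely.

Use $\tau=N+C$ as time. By Azuma's inequality and a union bound, the estimate
\begin{equation}\label{azuma}
\Big|N_\tau-N_{\tau'}-\sum_{\tau'\le j<\tau}P_j\Big|\le\sqrt{\tau-\tau'}\,\log\tau\qquad\text{for all }\tau>\tau'\ge\tau_1
\end{equation}
fails with probability at most $\sum_{\tau>\tau_1}2\tau e^{-(\log\tau)^2/2}$. So it holds almost surely for some $\tau_1$, and it holds with probability tending to one for $\tau_1=N_0+C_0$.

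We use \eqref{azuma} through the following \emph{barrier argument}. Let $\phi$ have bounded increments, and let $c>0$. If $P_j\ge\phi(j+1)-\phi(j)+c$ for $\tau'\le j<\tau$, then between $\tau'$ and $\tau$ the difference $N-\phi$ increases by at least
\begin{equation}\label{barrier}
\frac c2(\tau-\tau')-\frac{(\log\tau)^2}{2c}.
\end{equation}
Suppose that this bound on $P$ holds whenever $N<\phi$. Then the chain reaches $\phi$. Afterwards it never falls more than $O(\log^2\tau)$ below $\phi$, as we see by applying \eqref{barrier} from the start of each excursion. The same argument applies with all inequalities reversed.

\paragraph{Part (a).}
Let $n_-<n_1<n_2<2$ and $f_i=n_i/(1+n_i)$. For $n=N/C$ in a neighbourhood of $[n_1,n_2]$ and large $\tau$,
\[
P-\frac N\tau=\frac{D(n)}{(1+n)(\lambda_1+\lambda_2)}+o(1)\ge3c
\]
for some small $c>0$. Take $\phi(\tau)=\tau\min(f_1+c\log(\tau/\tau_1),f_2)$. Its increments are at most $\phi/\tau+c+o(1)$. So the bound on $P$ needed for \eqref{barrier} holds in the strip $\phi-c\tau/2\le N<\phi$.

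Suppose that $N/C\ge n_1$ at a large time $\tau_1$ for which \eqref{azuma} holds. By \eqref{barrier}, the chain can never cross the strip, and $\liminf N/C\ge n_2$. The choice $\tau_1=N_0+C_0$ and $n_1\le n_0$ proves the last sentence of (a). Since $n_1$ and $n_2$ are arbitrary, we also find that $\limsup N/C>n_-$ implies $\liminf N/C\ge2$ almost surely.

On this event $P=\mathcal P(\psi(N,C))+o(1)$, where
\[
\mathcal P(\psi)=\frac{\lambda_1(\psi g'(2))}{\lambda_1(\psi g'(2))+\lambda_2(g(2)-2\psi g'(2))}.
\]
The continuous function $\mathcal P(\psi)-2/3$ has the sign of $\psi-\psi_*$. Consider the curves
\[
\phi_z(\tau)=\tfrac23\tau+\tfrac z3\sqrt{2\tau/3}.
\]
Their increments tend to $2/3$, and on them $(N-2C)/\sqrt N\to z$. At fixed $\tau$, the probability $\psi$ decreases with $N$. By \eqref{window}, for $z<z_*$ there is $c>0$ such that eventually $P\ge2/3+2c$ below $\phi_z$. Similarly, for $z>z_*$ we eventually have $P\le2/3-2c$ above $\phi_z$. The barrier argument confines $N$ between these two curves, up to $O(\log^2\tau)$. This proves \eqref{lock}.

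\paragraph{Part (b).}
If $g'(2)\le0$, then $\mathcal P\equiv0$. Otherwise $\mathcal P$ is nondecreasing, and $\mathcal P(1)<2/3$ because $D(2)<0$. By continuity there are $n_1<2$ and $c>0$ such that $P\le n_1/(1+n_1)-c$ whenever $N\ge n_1C$ and $C$ is large. The barrier $\phi(\tau)=n_1\tau/(1+n_1)$ gives $\limsup N/C\le n_1$.

\paragraph{Part (c).}
We have $D(2)=\lambda_1(\kappa g(2)/2)-2\lambda_2((1-\kappa)g(2))$. This is positive for every rule if $\kappa\ge1$. If $\kappa<1$, it is negative for the linear rule with small $\nu$.\qed

\section{The critical window: proof of Theorem \ref{fluct}}

The path of $(N,C)$ is independent of technologies and endowments, so we may treat it as deterministic. The first claim follows from Theorem \ref{exact}(a) and \eqref{window}.

\paragraph{Alternation of phases.}
Let $\mathcal F_j$ be generated by all the endowments and all $r_i^c$ with $i\le j$. The economy is mature if and only if $y^\circ$ lies in the cone generated by $q_1,\dots,q_N$. A sufficient condition is that $y^\circ$ lie in the cone generated by $q_{j+1},\dots,q_N$. A necessary condition is that it do so after projection on $\{q_1,\dots,q_j\}^\perp$.

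Let $B$ be binomial$(N-j,\frac12)$. Apply the sign argument of Appendix \ref{appexact}, with minus the squared distance to the target in place of $U$. It shows that, given $\mathcal F_j$, the two conditions have probabilities $\Prob(B\ge m)$ and $\Prob(B\ge m-j)$. For fixed $j$ both tend to $1-\psi_*$. Hence
\[
\Prob(\text{mature infinitely often}\mid\mathcal F_j)\ge1-\psi_*>0\qquad\text{for every }j.
\]
By L\'evy's zero--one law, this event has probability one. The same argument applies to the immature phase.

\paragraph{The scale of production.}
We use $(*)$. Let $\mathbf q$ be the $m\times K$ matrix of the $K$ technologies in an orthonormal basis of $E$. Then $N\bar s$ is distributed as the least $\ell^1$ norm of a solution of $\mathbf qs=y$. Here $2(K-m)/\sqrt N\to Z+z_*$ in distribution, so $|K-m|$ is of order $\sqrt N$ in probability.

We need two classical facts. First, if $\mathcal W$ is a $j\times j$ standard Wishart matrix with $j'\ge j$ degrees of freedom, and $f$ is an independent unit vector, then $1/(f\cdot\mathcal W^{-1}f)$ is a chi-square variable with $j'-j+1$ degrees of freedom \cite{Muirhead}. Second, on a uniformly random subspace of $\R^K$ of dimension $o(K)$, with probability tending to one, all vectors satisfy $\sum_i|s_i|=(1+o(1))\sqrt{2K/\pi}\,|s|$ \cite{FLM}.

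For $K\ge m$, apply the first fact to $C\mathbf q\mathbf q^{\mathsf T}$. For $K<m$, apply it to $C\mathbf q^{\mathsf T}\mathbf q$. This matrix is independent of the isometric factor in the polar decomposition of $\mathbf q$, and that factor determines $y$ given $x_0$. In both cases, the least value of $|s|^2$ among the solutions is $C|y|^2$ divided by a chi-square variable with $|K-m|+1$ degrees of freedom.

Moreover $|y|^2/C\to\sigma^2$ in probability. For $K\ge m$ this is the law of large numbers. For $C^{1/10}<d=o(C)$ it follows from \eqref{lin1} with $\Phi=[y^2]$, together with $w\le1/\cV_K$.

Finally, the subspace $\{s:\mathbf qs\in\R y\}$ has dimension $1+\max(K-m,0)=o(K)$. It is uniformly distributed, because multiplying $\mathbf q$ on the right by an orthogonal matrix preserves both $y$ and the law of $\mathbf q$. By the second fact, with an error that vanishes in probability,
\[
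\bar s=\frac{1+o(1)}N\sqrt{\frac{2K}\pi}\;\frac{\sigma C}{\sqrt{|K-m|}}
=(1+o(1))\,\frac{\sigma N^{1/4}}{\sqrt{2\pi}}\Big(\frac{2|K-m|}{\sqrt N}\Big)^{-1/2}.
\]
This proves \eqref{scale}.\qed

\end{document}
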